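# BREGMAN PROJECTIONS WITH SEPARABLE LEGENDRE FUNCTIONS AND LOCALLY NONCONICAL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman monotonicity carries no information when the solutions lie outside the domain of the underlying Legendre function, and it does not survive nonsummable errors. For separable Legendre functions on $\mathbb R^N$, we determine the constraint sets on which the method of Bregman projections converges nonetheless. They are the locally nonconical sets, which include polyhedra, strictly convex sets, and solution sets of finite systems of real-analytic convex inequalities. For finitely many such sets, each meeting the interior of the domain, every bounded orbit converges to a solution as soon as one exists in the closure of the domain. The sets may be used in any order, each infinitely often, and may be shifted by errors which merely tend to $0$. Conversely, if a closed convex set is not locally nonconical, then convergence fails for one of its affine preimages, some affine subspaces, and a suitable separable Legendre function. With Burg's entropy, the cyclic method already fails on a second-order cone. The main tool is a fixed point theorem for subgradient maps with values in an arbitrary totally ordered vector space.

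**Key words.** Bregman monotone, Bregman projection, Burg entropy, convex feasibility problem, fixed point, Legendre function, locally nonconical set, nonsummable errors, proximal point algorithm

**AMS subject classifications.** 90C25, 47H10, 52A20, 47H05

## 1. Introduction.

A Legendre function $f$ on $\mathcal X=\mathbb R^N$ induces the *Bregman distance*

$$D(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle,\qquad x\in\mathcal X,\ y\in\operatorname{int}\operatorname{dom}f. \tag{1.1}$$

If a closed convex set $C$ meets $\operatorname{int}\operatorname{dom}f$, then $D(\cdot,y)$ has a unique minimizer $P_Cy$ over $C$. To find a common point of finitely many such sets $(S_i)_{i\in I}$, Bregman [9] proposed in 1967 the iteration

$$(\forall n\in\mathbb N)\quad x_{n+1}=P_{S_{\mathrm i(n)}}x_n. \tag{1.2}$$

The analyses of (1.2) in [4, 9, 11] rest on the inequality

$$(\forall n\in\mathbb N)\quad D(z,x_{n+1})\le D(z,x_n), \tag{1.3}$$

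where $z$ is a solution. Bauschke, Borwein, and Combettes [5] called this property Bregman monotonicity and built a general theory on it. For separable $f$, their main convergence theorem applies when $\operatorname{dom}f^*$ is open and some solution lies in $\operatorname{int}\operatorname{dom}f$ [5, eq. (5.1) and Example 5.14].

Two natural situations escape (1.3). First, all the solutions may lie outside $\operatorname{dom}f$. With Burg's entropy $f(x)=-\sum_k\ln x_k$, for instance, both sides of (1.3) are infinite as soon as $z$ has a zero coordinate. Second, the sets may be known only up to errors that tend to $0$, whereas the perturbed forms of (1.3) in [13, 17] ask for summable errors. We shall show that both situations are governed by the same geometric property, which was studied in [2] in connection with continuous sections of linear maps.

**DEFINITION 1.1** (see [2]). *A closed convex set $C\subset\mathcal X$ is* locally nonconical *if, for all $r$ and $z$ in $C$, there is a neighborhood $W$ of $r$ such that*

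$$(C\cap W)+\tfrac12(z-r)\subset C. \tag{1.4}$$

Suppose that the sets $(S_i)_{i\in I}$ are locally nonconical, that $f$ is any separable Legendre function, and that some solution lies in $\overline{\operatorname{dom}}\,f$. We prove that every bounded orbit of (1.2) which uses each set infinitely often converges to a solution. This remains true for relaxed parallel iterations and when the sets are shifted by vanishing errors (Theorem 5.2).

We also prove that the geometric assumption cannot be weakened. Among the classes of closed convex sets that contain the affine subspaces and are stable under affine preimages, the locally nonconical sets form the largest one for which the conclusion holds (Theorem 5.5). This is so for exact iterations with arbitrary separable $f$, and it is so for ordinary metric projections with vanishing errors.

Without separability, Bregman iterations may diverge at the boundary even for a linear objective, as shown by Bolte and Pauwels [7]. Convergence of the iterates for separable $f$ has recently been studied in [12], for proximal methods that minimize a single objective function. The iteration (1.2) has no such function to decrease.

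Our approach is closer to the work of Craciun [14] and OpenAI [18] on invariant regions for mass-action systems, which corresponds to half-spaces and $f(x)=\sum_k e^{x_k}$. We take from it the idea of controlling $\nabla f(x_n)$ by finitely many linear forms. From [18] we also take the idea of prescribing for each form its own tolerance. To handle curved sets and arbitrary separable functions, we prove a fixed point theorem which selects these forms once and for all, independently of $f$.

**Guide to the paper.** Section 2 contains notation and examples of locally nonconical sets. The fixed point theorem is established in section 3. In section 4, we derive from it a substitute for (1.3) and an abstract convergence theorem. Section 5 treats projection methods: convergence, boundedness of the orbits, and necessity of Definition 1.1. It ends with an application to the proximal point algorithm.

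## 2. Notation, assumptions, and basic facts.

**2.1. Standing assumptions.** Throughout, $\mathcal X=\mathbb R^N$ and $\mathcal F$ is the class of separable Legendre functions on $\mathcal X$. These are the functions $f\colon x\mapsto\sum_{k=1}^N\varphi_k(x_k)$, where each $\varphi_k\colon\mathbb R\to\,]-\infty,+\infty]$ is proper, lower semicontinuous, convex, and of Legendre type [19, section 26]. Given $f\in\mathcal F$, we write $U=\operatorname{int}\operatorname{dom}f$. Each $\varphi_k'$ is an increasing homeomorphism between two open intervals, so $\nabla f(U)$ is convex.

**2.2. Basic notation.** We denote by $\|\cdot\|$ the maximum norm, by $\|\cdot\|_2$ the Euclidean norm, and by $N_C$ the normal cone operator of $C$. A *box* is a product $Q=Q_1\times\cdots\times Q_N$ of nonempty compact intervals, which may be singletons. A *gauge* on $Q$ is an arbitrary function $E\colon Q\to\,]0,+\infty[$. A map $\psi\colon\mathcal X\to Q$ is *diagonal* if $\psi(u)=(\psi_k(u_k))_{1\le k\le N}$, where each $\psi_k\colon\mathbb R\to Q_k$ is nondecreasing.

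**2.3. Legendre functions and projections.** If $f\in\mathcal F$ and a closed convex set $C$ meets $U$, then [5, Prop. 3.32 and Cor. 3.35]

$$(\forall x\in U)\quad P_Cx\in C\cap U\quad\text{and}\quad\nabla f(x)-\nabla f(P_Cx)\in N_C(P_Cx). \tag{2.1}$$

**LEMMA 2.1.** *Let $f\in\mathcal F$ and let $Q$ be a box. Then there is a uniformly continuous diagonal map $\psi\colon\mathcal X\to Q$ such that $\psi(\nabla f(y))=y$ for every $y\in Q\cap U$.*

*Proof.* Compose $(\varphi_k')^{-1}$ with the metric projector onto $Q_k$, and extend the result to $\mathbb R$ by its limits at the two ends of its domain. The function $\psi_k$ so obtained is continuous, monotone, and bounded, hence uniformly continuous. ∎

**2.4. Locally nonconical sets.** Let $g\colon\mathcal X\to\mathbb R$ be convex and real-analytic. If $g$ is constant on a segment, then it is constant on the line containing that segment. Hence, by [19, Cor. 8.6.1],

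$$g\text{ is constant on }[r,z]\quad\Rightarrow\quad(\forall x\in\mathcal X)(\forall t\in\mathbb R)\ \ g(x+t(z-r))=g(x). \tag{2.2}$$

**PROPOSITION 2.2.** *The following closed convex sets are locally nonconical:*

(i) *finite intersections and affine preimages of locally nonconical sets;*

(ii) *strictly convex sets;*

(iii) *sets $\{x\in\mathcal X\mid\max_{1\le j\le m}g_j(x)\le0\}$, where each $g_j\colon\mathcal X\to\mathbb R$ is convex and real-analytic; in particular, polyhedra and affine subspaces.*

*Proof.* (i) is immediate from (1.4). (ii) If $r\ne z$, then $r+(z-r)/2$ is an interior point. (iii) By (i), we may assume that $m=1$. If $g_1((r+z)/2)<0$, then (1.4) holds by continuity. Otherwise $g_1$ vanishes on $[r,z]$ and (2.2) applies. ∎

Further examples, such as zonoids, are given in [2].

## 3. A fixed point theorem.

**3.1. Statements.** Let $V$ be a totally ordered real vector space, not assumed to be Archimedean. For $r\in\mathcal X$ and $u\in V^N$, set $\langle r,u\rangle=\sum_kr_ku_k$. Given $R\subset\mathcal X$, we call $u\colon R\to V^N$ a *subgradient map* if there is $\sigma\colon R\to V$ such that

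$$(\forall r\in R)(\forall s\in R)\quad\sigma(s)\ge\sigma(r)+\langle s-r,u(r)\rangle. \tag{3.1}$$

When $V=\mathbb R$, this is cyclic monotonicity. When $R$ is convex, (3.1) implies that $\sigma$ is convex.

**THEOREM 3.1.** *Let $Q$ be a box, let $u\colon Q\to V^N$ be a subgradient map, and let $v_k\colon Q_k\to V$, $1\le k\le N$, be strictly increasing. Then there is $r\in Q$ such that*

$$(\forall k\in\{1,\dots,N\})(\forall t\in Q_k)\quad(t-r_k)\big(u_k(r)-v_k(t)\big)\le0. \tag{3.2}$$

The reason for allowing an arbitrary $V$ is the following consequence, in which $R$ depends neither on $u$ nor on $\psi$.

**THEOREM 3.2.** *Let $E$ be a gauge on a box $Q$. Then there is a finite set $R\subset Q$ such that, for every subgradient map $u\colon R\to\mathbb R^N$ and every diagonal map $\psi\colon\mathcal X\to Q$,*

$$(\exists\,r\in R)\quad\|\psi(u(r))-r\|<E(r). \tag{3.3}$$

*Every finite subset of $Q$ that contains $R$ has the same property.*

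For $N=1$, Theorem 3.2 follows from Cousin's lemma and Tarski's theorem [21]. For $V=\mathbb R$, Theorem 3.1 can be obtained by maximizing $r\mapsto\sigma(r)-\sum_k\int^{r_k}v_k$; a potential of this kind is used in [15]. For general $V$, neither these integrals nor the maximum need exist. We shall therefore maximize only to the precision to which the integrals are defined, and then pass to a smaller box.

**3.2. Approximate maximizers.** Fix $Q$, $u$, $\sigma$, and $v=(v_k)_{1\le k\le N}$ as in Theorem 3.1 and (3.1), and let $B\subset Q$ be a box.

A *step function* on $B$ is a family $p=(p_k)_{1\le k\le N}$ of the following kind. Each $B_k$ is divided by finitely many *nodes*, which include its endpoints, into open intervals called *cells*, and $p_k\colon B_k\to V$ is constant on each cell. Inequalities involving step functions are understood for each $k$ and outside a finite set. Integrals of step functions are finite sums, and we put $\int_Bp=\sum_k\int_{B_k}p_k$. A *face* is a product of $N$ factors, each a node or a cell. Set

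$$\Pi_p(r)=\sigma(r)-\sum_{k=1}^N\int_{\min B_k}^{r_k}p_k\quad\text{and}\quad\Delta_p(r)=\max\Pi_p(B)-\Pi_p(r). \tag{3.4}$$

Since $\Pi_p$ is convex on the closure of each face, the maximum is attained at a product of nodes. Thus $\Delta_p$ is nonnegative and concave on the closure of each face.

A pair $(p,\gamma)$, where $\gamma\in V$, is an *estimate* on $B$ if $\int_Bw\le\gamma$ for every step function $w\le|v-p|$. Estimates exist because each $v_k$ is bounded. We always have $\gamma\ge0$, and $\gamma>0$ unless $B$ is a singleton. An estimate on $B$ restricts to an estimate on every smaller box.

**LEMMA 3.3.** *Let $(p,\gamma)$ be an estimate on $B$. Then*

(i) *there is an estimate on $B$ of the form $(q,3\gamma/4)$;*

(ii) *$|\Delta_p-\Delta_q|\le2\gamma+2\delta$ for every estimate $(q,\delta)$ on $B$.*

*Proof.* (i) If $(p,\gamma/2)$ is an estimate, take $q=p$. Otherwise there is a step function $w$ with $0\le w\le|v-p|$ and $\int_Bw>\gamma/2$. After adding nodes, we may assume that $w$ and $p$ have the same cells.

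Let $J\subset B_k$ be a cell of length $\ell$ on which $p_k=l$, and let $[a,b]$ be its middle three quarters. Testing the estimate on the two remaining eighths gives $\ell(v_k(b)-l)\le8\gamma$ and $\ell(l-v_k(a))\le8\gamma$. Hence $\ell(v_k(b)-v_k(a))\le16\gamma$.

Divide each such $[a,b]$ into $n$ equal parts. On each part, let $q_k$ be the value of $v_k$ at its left endpoint, and put $q=p$ elsewhere. Let $w'\le|v-q|$ be a step function. Its integral over each $[a,b]$ is at most $16\gamma/n$, so these intervals contribute at most $\gamma/8$ if $n$ was chosen large enough. The function equal to $w$ on these intervals and to $w'$ elsewhere is at most $|v-p|$. Therefore the remaining integral of $w'$ is at most $\gamma-\frac34\int_Bw\le5\gamma/8$.

(ii) Since $v_k$ is monotone, each common cell of $p_k$ and $q_k$ splits into two intervals, with $|p_k-q_k|\le2|v_k-p_k|$ on one and $|p_k-q_k|\le2|v_k-q_k|$ on the other. Hence $|\Delta_p-\Delta_q|\le\int_B|p-q|\le2\gamma+2\delta$. ∎

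With $(p,\gamma)$ ranging over all the estimates on $B$, define

$$\mathcal I(B)=\bigcap_{(p,\gamma)}\{\alpha\in V\mid|\alpha|\le\gamma\}\quad\text{and}\quad Z(B)=\bigcap_{(p,\gamma)}\overline{\{r\in B\mid\Delta_p(r)\le4\gamma\}}. \tag{3.5}$$

By Lemma 3.3(i), $\alpha\in\mathcal I(B)$ as soon as there is a real $c>0$ such that $|\alpha|\le c\gamma$ for all estimates. Thus $\mathcal I(B)$ is an order-convex linear subspace of $V$. By the same lemma,

$$(p,\gamma)\text{ is an estimate on }B\text{ and }\gamma>0\quad\Rightarrow\quad\gamma\notin\mathcal I(B). \tag{3.6}$$

For $r$ and $s$ in $Q$, we write $r\rightsquigarrow s$, and speak of a *move*, if $r$ and $s$ differ in exactly one coordinate $k$ and $(s_k-r_k)(u_k(r)-v_k(s_k))>0$. Property (3.2) says that no move starts at $r$.

**LEMMA 3.4.** *The following hold:*

(i) *$Z(B)$ is nonempty and compact, and $\Delta_p\le8\gamma$ on $Z(B)$ for every estimate $(p,\gamma)$.*

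(ii) *If $r\in B$ and there is a real $c>0$ such that $\Delta_p(r)\le c\gamma$ for all estimates, then $r\in Z(B)$.*

(iii) *If a box $B'\subset B$ meets $Z(B)$, then $Z(B')\subset Z(B)$.*

(iv) *Suppose that $r\in Z(B)$ and $s\in B$ differ only in coordinate $k$. Let $h$ be a $V$-valued step function such that $(s_k-r_k)(h-v_k)\ge0$ between $r_k$ and $s_k$. If $\alpha=\sigma(s)-\sigma(r)-\int_{r_k}^{s_k}h$ is nonnegative, then $\alpha\in\mathcal I(B)$ and $s\in Z(B)$.*

(v) *If $r\in Z(B)$, $s\in B$, and $r\rightsquigarrow s$ in coordinate $k$, then $s\in Z(B)$. Moreover, $u_k(r)-v_k(t)\in\mathcal I(B)$ for every $t\ne r_k$ in the closed interval joining $r_k$ and $s_k$.*

*Proof.* (i) Given finitely many estimates, take the one, $(p,\gamma)$, with the least $\gamma$. By Lemma 3.3(ii), a zero of $\Delta_p$ belongs to all the corresponding sets in (3.5). Compactness now gives $Z(B)\ne\varnothing$.

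Let $r\in Z(B)$ and let $(p,\gamma)$ be an estimate. Choose $r'\in B$ with $\Delta_p(r')\le4\gamma$ so close to $r$ that $r$ and $2r'-r$ lie in the closure of one face. Concavity and nonnegativity give $\Delta_p(r)\le2\Delta_p(r')\le8\gamma$.

(ii) Given $(p,\gamma)$, Lemma 3.3(i) provides an estimate $(q,\delta)$ with $(c+2)\delta\le2\gamma$. Then $\Delta_p(r)\le c\delta+2\gamma+2\delta\le4\gamma$.

(iii) Take $r\in Z(B')$, $s\in B'\cap Z(B)$, and an estimate $(p,\gamma)$ on $B$. Applying (i) on $B$ and on $B'$, we get $\Delta_p(r)=\Delta_p(s)+\Pi_p(s)-\Pi_p(r)\le16\gamma$. Now use (ii).

(iv) For every estimate $(p,\gamma)$, the assumption on $h$ gives $\int_{r_k}^{s_k}(p_k-h)\le\gamma$. Hence $\alpha\le\Delta_p(r)-\Delta_p(s)+\gamma$, so that $\alpha+\Delta_p(s)\le9\gamma$. Both terms on the left are nonnegative, and the claims follow.

(v) Apply (iv), with the constant $h=v_k(t)$, to the point obtained from $r$ by replacing $r_k$ with $t$. By (3.1), $\alpha\ge(t-r_k)(u_k(r)-v_k(t))>0$. ∎

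**3.3. Proof of Theorem 3.1.** Call a box $B\subset Q$ *good* if every move that starts in $Z(B)$ ends in $B$. Such a move then ends in $Z(B)$ by Lemma 3.4(v). The box $Q$ is good. Order the good boxes by setting $B'\preceq B$ if $B'\subset B$ and $Z(B')\subset Z(B)$.

Let $(B_\lambda)$ be a nonempty totally ordered family of good boxes. The box $B_\infty=\bigcap_\lambda B_\lambda$ contains the nonempty set $\bigcap_\lambda Z(B_\lambda)$. By Lemma 3.4(iii), $Z(B_\infty)\subset Z(B_\lambda)$ for every $\lambda$, and so $B_\infty$ is good. Zorn's lemma therefore yields a minimal good box $B$.

If $B$ is a singleton, no move starts at its point, and we are done. Suppose that it is not, and write $Z=Z(B)$ and $\mathcal I=\mathcal I(B)$. In view of Lemma 3.4(iii), we shall reach a contradiction by finding a good box $B'\subsetneq B$ that meets $Z$.

*Case 1: For some $k$ and some $t\in B_k$, on one side of $t$ in $B_k$, $v_k$ is not constant modulo $\mathcal I$ on any open interval adjacent to $t$.* By symmetry, we assume that this is the left side, so that $t>\min B_k$.

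If $Z$ meets $B'=\{r\in B\mid r_k\ge t\}$, then $B'$ is good. Indeed, by Lemma 3.4(v), a move $r\rightsquigarrow s$ with $r\in Z(B')\subset Z$ and $s_k<t$ would make $v_k$ constant modulo $\mathcal I$ on $]s_k,t[$. Otherwise, $t'=\max_{r\in Z}r_k<t$. The box $B'=\{r\in B\mid r_k\le t'\}$ then contains $Z$ and is therefore good.

*Case 2: Case 1 does not occur.* By compactness, there is a step function $p$ such that $v_k-p_k$ takes its values in $\mathcal I$ on every cell. In particular, $\mathcal I\ne\{0\}$. We proceed in four steps.

(a) *$Z$ is a union of faces, and $\Delta_p\le\beta$ on $Z$ for some positive $\beta\in\mathcal I$.*

The pair $(p,\gamma)$ is an estimate for every positive $\gamma\notin\mathcal I$. If $r\in Z$ and $\Delta_p(r)\notin\mathcal I$, then the choice $\gamma=\Delta_p(r)/9$ contradicts Lemma 3.4(i). Conversely, suppose that $\Delta_p(r)\in\mathcal I$ and let $(q,\delta)$ be an estimate. By (3.6), $(p,\delta)$ is also one, whence $\Delta_q(r)\le5\delta$. Thus $Z=\{r\in B\mid\Delta_p(r)\in\mathcal I\}$.

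Let $r$ and $s$ belong to the same face. Since that face is relatively open, concavity gives $\Delta_p(r)\ge\lambda\Delta_p(s)$ for some real $\lambda>0$. One can take $\lambda=1/2$ if $r$ is the center of the face. As there are finitely many faces, (a) follows.

(b) *Selection of an invariant part of $Z$.*

Let $J=\,]a,b[\,\subset B_k$ be a cell on which $p_k=l$. Call its right end *steep* if the integrals $\int_Jw$ of the step functions $w\le(v_k-l)^+$ have no common upper bound in $\mathcal I$. In that case, associate with it the set $O=\{r\in B\mid r_k<b\}$. Steep left ends are defined likewise, with $(v_k-l)^-$ and $O=\{r\in B\mid r_k>a\}$. Some end is steep, since otherwise adding up the bounds would give an estimate $(p,\gamma)$ with $\gamma\in\mathcal I$, contrary to (3.6).

No move that starts in $Z\cap O$ leaves $O$. Indeed, consider a right end and suppose that $r\in Z$, $r\rightsquigarrow s$, and $r_k<b\le s_k$. Then $v_k<u_k(r)$ on $J$, while $u_k(r)-l\in\mathcal I$ by Lemma 3.4(v). This contradicts steepness.

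Choose a point of $Z$ which lies in as many of the sets $O$ as possible. Let $B^\circ$ consist of the points of $B$ which lie in exactly the same sets $O$. Then $B^\circ\ne B$, $B^\circ$ contains a face included in $Z$, and every move that starts in $Z\cap B^\circ$ ends in $B^\circ$. The set $B^\circ$ is a product of intervals $B_k^\circ$. The endpoints missing from $B_k^\circ$ are precisely the steep ends of the cells it contains.

(c) *Construction of $B'$.*

Consider a missing right endpoint $b$, with $J$ and $l$ as in (b). Choose a step function $w$ with $0\le w\le(v_k-l)^+$ and $\int_Jw>4\beta$. Retain only the middle half of each interval on which $w$ is a positive constant, and add $l$. This produces points $t_0<t_1$ in $J$ and a step function $h$ such that

$$l\le h\le v_k\ \text{ on }\,]t_0,b[\qquad\text{and}\qquad\int_{t_0}^{t_1}(h-l)\ge2\beta. \tag{3.7}$$

Treat the missing left endpoints symmetrically. Now choose one positive $K\in\mathcal I$ which bounds the integrals in (b) for all the ends that are not steep, and which satisfies $K\ge2|v_k(t_1)-l|$ for all the missing endpoints. For a missing right endpoint $b$, put

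$$b'=\sup\{t\in J\mid v_k(t)\le l+K\}.$$

Then $t_1\le b'$, and $b'<b$ by steepness. Remove $]b',b[$ from $B_k^\circ$, and proceed symmetrically on the left.

What remains of $B^\circ$ is a box $B'\subsetneq B$. It meets every face contained in $B^\circ$, hence it meets $Z$. The points $t_0$ and $t_1$ remain in $B_k'$ even if both ends of $J$ are steep, since $v_k\ge l$ on $]t_0,b[$. By construction, $(p,cK)$ is an estimate on $B'$ for some real $c>0$. Hence, by (3.6),

$$K\notin\mathcal I(B'). \tag{3.8}$$

(d) *$B'$ is good.*

Suppose that $r\in Z(B')\subset Z\cap B^\circ$ and $r\rightsquigarrow s\notin B'$. By (b), $s\in B^\circ$. By symmetry, we may thus assume that $s_k\in\,]b',b[$, in the notation of (c). Then $u_k(r)>v_k(s_k)>l+K$.

If $r_k<t_1$, then replacing $r_k$ with $t_1$ is a move within $B'$. By Lemma 3.4(v), $u_k(r)-v_k(t_1)\in\mathcal I(B')$. Since this element exceeds $K/2$, we contradict (3.8).

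If $r_k\ge t_1$, let $r'$ be obtained from $r$ by replacing $r_k$ with $t_0$. The points $r$, $r'$, and $s$ lie in one face, which is contained in $Z$. By (a) and (3.7),

$$\sigma(r')-\sigma(r)-\int_{r_k}^{t_0}h=\Pi_p(r')-\Pi_p(r)+\int_{t_0}^{r_k}(h-l)\ge-\beta+2\beta=\beta.$$

Thus Lemma 3.4(iv), applied on $B'$, gives $\beta\in\mathcal I(B')$. On the other hand, by (3.1) and (a),

$$(s_k-r_k)K\le(s_k-r_k)(u_k(r)-l)\le\Pi_p(s)-\Pi_p(r)\le\beta.$$

This again contradicts (3.8). ∎

**3.4. Proof of Theorem 3.2.** Suppose that, for every nonempty finite set $R\subset Q$, (3.3) fails for some $u^R$ and $\psi^R$, and let $\sigma^R$ be as in (3.1). Only finitely many values of $\psi_k^R$ matter, so we may assume that $\psi_k^R$ is continuous and maps $\mathbb R$ onto $Q_k$. Any right inverse $v_k^R\colon Q_k\to\mathbb R$ of it is strictly increasing. Extend $u^R$ and $\sigma^R$ to $Q$ by $0$.

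Take an ultrafilter on the collection of these sets $R$ which contains $\{R\mid r\in R\}$ for every $r\in Q$. Let $V$ be the corresponding ultrapower of $\mathbb R$. Thus an element of $V$ is a family of reals indexed by $R$, and an equality or inequality holds in $V$ when it holds on a member of the ultrafilter. The families $(u^R(r))_R$, $(\sigma^R(r))_R$, and $(v_k^R(t))_R$ define maps which satisfy the hypotheses of Theorem 3.1.

Let $r$ satisfy (3.2). Then there is a single $R\ni r$ such that $(t-r_k)(u_k^R(r)-v_k^R(t))\le0$ for every $k$ and every $t\in\{r_k\pm E(r)/2\}\cap Q_k$. Applying $\psi_k^R$, we obtain $\|\psi^R(u^R(r))-r\|\le E(r)/2$, a contradiction. The last assertion follows by restricting $u$ to $R$. ∎

## 4. A substitute for Bregman monotonicity.

**4.1. Anchors and chains.** In [5], inequality (1.3) is derived from the fact that each step from $x$ to $y$ satisfies $\langle y-z,\nabla f(x)-\nabla f(y)\rangle\ge0$. We shall require that this inequality persist when $y$ is replaced, in the first factor, by a nearby point fixed in advance.

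**DEFINITION 4.1.** *Let $G\colon\mathcal X\to2^{\mathcal X}$. A point $z\in\mathcal X$ is an* anchor *of $G$ if every $r\in\mathcal X$ has a neighborhood $W$ such that*

$$(\forall x\in W)(\forall g\in Gx)\quad\langle r-z,g\rangle\ge0. \tag{4.1}$$

**EXAMPLE 4.2.** *If $(S_i)_{i\in I}$ is a finite family of locally nonconical sets, then every $z\in\bigcap_{i\in I}S_i$ is an anchor of $G\colon x\mapsto\bigcup_{i\in I}N_{S_i}x$.*

*Proof.* It suffices to treat one set $C$. If $r\notin C$, take $W$ disjoint from $C$. If $r\in C$, take $W$ as in (1.4) and test $g\in N_Cx$ against the point $x+(z-r)/2\in C$. ∎

For $\delta\ge0$, let $G_\delta y$ be the convex cone generated by $\{0\}\cup\bigcup_{\|x-y\|\le\delta}Gx$.

**DEFINITION 4.3.** *Let $f\in\mathcal F$. A finite or infinite sequence $(y_j)_{j\ge0}$ in $U$ is a* $(G,\delta)$-chain *if, for every $j\ge1$,*

$$\nabla f(y_j)\in\operatorname{conv}\{\nabla f(y_0),\dots,\nabla f(y_{j-1})\}-G_\delta y_j. \tag{4.2}$$

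We shall use (4.2) only through the following consequence, valid for every $d\in\mathcal X$ and $j\ge1$:

$$\big[(\forall g\in G_\delta y_j)\ \ \langle d,g\rangle\ge0\big]\quad\Rightarrow\quad\langle d,\nabla f(y_j)\rangle\le\max_{l<j}\,\langle d,\nabla f(y_l)\rangle. \tag{4.3}$$

**PROPOSITION 4.4.** *Let $z$ be an anchor of $G$, let $Q$ be a box, let $\bar x\in Q$, and let $\eta>0$. Then there is $\varepsilon\in\,]0,\eta]$ with the following property. For every $f\in\mathcal F$, there is $\tau>0$ such that, with $h=\langle\bar x-z,\nabla f(\cdot)\rangle$, every term $y_n$ of a $(G,\varepsilon)$-chain in $Q$ with $\|y_0-\bar x\|\le\varepsilon$ satisfies*

$$h(y_n)\ge h(y_0)-\tau\quad\Rightarrow\quad\|y_n-\bar x\|<\eta. \tag{4.4}$$

*Proof.* Choose a gauge $E$ on $Q$ such that (4.1) holds on the closed ball of center $r$ and radius $3E(r)$, $2E(\bar x)\le\eta$, and $3E(r)\le\|r-\bar x\|$ for $r\ne\bar x$. Let $R\ni\bar x$ be given by Theorem 3.2, and put $\varepsilon=\min E(R)$.

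Fix $f\in\mathcal F$, and let $\psi$ be as in Lemma 2.1. Choose $\lambda>0$ such that $\|\psi(u+\lambda r)-\psi(u)\|\le\varepsilon$ for all $u\in\mathcal X$ and $r\in R$. Then choose $\tau>0$ such that $\tau\le\lambda\|r-s\|_2^2/2$ for all distinct $r$ and $s$ in $R$.

Let $(y_j)_{0\le j\le n}$ be a chain as in the statement. For $r\in R$, put $\sigma(r)=\max_j\langle r-z,\nabla f(y_j)\rangle$, and let $j(r)$ be the *first* index at which the maximum is attained. We claim that

$$\|y_{j(r)}-r\|<2E(r)\quad\Rightarrow\quad j(r)=0\ \text{ and }\ r=\bar x. \tag{4.5}$$

Indeed, the hypothesis implies $\langle r-z,g\rangle\ge0$ for every $g\in G_\varepsilon y_{j(r)}$, so $j(r)=0$ by (4.3). In turn, $\|r-\bar x\|<2E(r)+\varepsilon\le3E(r)$, which forces $r=\bar x$.

The map $r\mapsto\nabla f(y_{j(r)})$ satisfies (3.1). Theorem 3.2 and (4.5) therefore give $j(\bar x)=0$, that is, $\sigma(\bar x)=h(y_0)$.

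Now suppose that $h(y_n)\ge h(y_0)-\tau$. Put $j'(\bar x)=n$, and $j'(r)=j(r)$ for $r\ne\bar x$. Then

$$(\forall r\in R)(\forall s\in R)\quad\sigma(s)\ge\sigma(r)+\langle s-r,\nabla f(y_{j'(r)})\rangle-\tau.$$

By the choice of $\tau$, the map $r\mapsto\nabla f(y_{j'(r)})+\lambda r$ satisfies (3.1) with $\sigma+\lambda\|\cdot\|_2^2/2$ in place of $\sigma$. A second application of Theorem 3.2 yields $r\in R$ such that $\|y_{j'(r)}-r\|<E(r)+\varepsilon\le2E(r)$. By (4.5), $r=\bar x$. Hence $\|y_n-\bar x\|<2E(\bar x)\le\eta$. ∎

**4.2. Convergence.**

**ALGORITHM 4.5.** *Let $f\in\mathcal F$ and $x_0\in U$. At iteration $n$, choose*

① *a finite index set $I_n$ and a tolerance $\delta_n\ge0$,*

② *points $(y_{i,n})_{i\in I_n}$ in $U$ such that $\nabla f(x_n)-\nabla f(y_{i,n})\in G_{\delta_n}y_{i,n}$,*

③ *nonnegative weights $(\omega_{i,n})_{i\in I_n}$ with sum at most $1$,*

*and define $x_{n+1}\in U$ by*

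$$\nabla f(x_{n+1})=\nabla f(x_n)+\sum_{i\in I_n}\omega_{i,n}\big(\nabla f(y_{i,n})-\nabla f(x_n)\big). \tag{4.6}$$

Averaging of gradients as in (4.6) is used in [10]; see also [5, eq. (5.8)]. We say that an orbit *lies in* a set, or is *bounded*, if this is true of all the points $x_n$ and $y_{i,n}$ together. For every $m$, the sequence $x_m,(y_{i,m})_{i\in I_m},x_{m+1},(y_{i,m+1})_{i\in I_{m+1}},\dots$ is a $(G,\delta)$-chain whenever $\delta\ge\sup_{n\ge m}\delta_n$.

**THEOREM 4.6.** *Suppose that $G$ has an anchor $z\in\overline{\operatorname{dom}}\,f$ and that $\delta_n\to0$. Then, for every bounded orbit of Algorithm 4.5, $(x_n)_{n\in\mathbb N}$ converges to a point $\bar x$, and*

$$(\forall\eta>0)\quad\sum_{n\in\mathbb N}\ \sum_{i\in I_n,\ \|y_{i,n}-\bar x\|\ge\eta}\omega_{i,n}<+\infty. \tag{4.7}$$

*Proof.* Let the orbit lie in a box $Q$, let $\bar x$ be a cluster point of $(x_n)_{n\in\mathbb N}$, and put $h=\langle\bar x-z,\nabla f(\cdot)\rangle$.

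If $\bar x_k\ne z_k$, then the midpoint $\mu_k$ of these two numbers lies in $\operatorname{int}\operatorname{dom}\varphi_k$. Moreover, $(\bar x_k-z_k)\varphi_k'(t)\ge(\bar x_k-z_k)\varphi_k'(\mu_k)$ for $t\in\operatorname{int}\operatorname{dom}\varphi_k$ near $\bar x_k$. Hence, for all sufficiently small $\eta>0$, $h$ is bounded below on $\{x\in U\mid\|x-\bar x\|\le\eta\}$, and (4.1) holds for $r=\bar x$ on the closed ball of radius $2\eta$.

Fix such an $\eta$, take $\varepsilon$ and $\tau$ from Proposition 4.4, and discard finitely many iterations so that $\delta_n\le\varepsilon$ for all $n$. By ②,

$$\|y_{i,n}-\bar x\|<\eta\quad\Rightarrow\quad h(y_{i,n})\le h(x_n). \tag{4.8}$$

The set $\mathbb M=\{n\in\mathbb N\mid\|x_n-\bar x\|\le\varepsilon\}$ is infinite, and $(h(x_n))_{n\in\mathbb M}$ is bounded below. Choose $m\in\mathbb M$ such that $c=h(x_m)-\tau\le\inf_{n\in\mathbb M}h(x_n)$. We apply (4.4) to the chain that starts at $x_m$.

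Suppose that $h(x_n)<c$ for some $n\ge m$. If $h(y_{i,n})\ge c$, then (4.4) and (4.8) give $h(y_{i,n})\le h(x_n)<c$, which is absurd. Thus $h(y_{i,n})<c$ for every $i\in I_n$, and (4.6) gives $h(x_{n+1})<c$. By induction, $h<c$ at all later iterates, which is impossible since $\mathbb M$ is infinite. Consequently, $h(x_n)\ge c$ for every $n\ge m$, and (4.4) yields $\|x_n-\bar x\|<\eta$. Since $\eta$ is arbitrarily small, $x_n\to\bar x$.

For $n$ large, (4.4) now applies to each two-term chain $(x_n,y_{i,n})$. It gives $h(y_{i,n})<h(x_n)-\tau$ whenever $\|y_{i,n}-\bar x\|\ge\eta$. Together with (4.6) and (4.8), this shows that

$$h(x_{n+1})\le h(x_n)-\tau\sum_{i\in I_n,\ \|y_{i,n}-\bar x\|\ge\eta}\omega_{i,n}.$$

Since $(h(x_n))_{n\in\mathbb N}$ is bounded below, (4.7) follows. ∎

## 5. Bregman projections onto locally nonconical sets.

**5.1. Algorithm.** Let $(S_i)_{i\in I}$ be a finite family of nonempty closed convex subsets of $\mathcal X$, and let $f\in\mathcal F$. We seek a point in

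$$S=\overline{\operatorname{dom}}\,f\cap\bigcap_{i\in I}S_i. \tag{5.1}$$

**ALGORITHM 5.1.** *Let $x_0\in U$. At iteration $n$, choose*

① *a nonempty set $I_n\subset I$,*

② *errors $(e_{i,n})_{i\in I_n}$ in $\mathcal X$ such that each set $S_i+e_{i,n}$ meets $U$,*

③ *nonnegative weights $(\omega_{i,n})_{i\in I_n}$ with sum at most $1$.*

*Put $y_{i,n}=P_{S_i+e_{i,n}}x_n$ and define $x_{n+1}$ by (4.6).*

We set $\omega_{i,n}=0$ for $i\notin I_n$, and $\delta_n=\max_{i\in I_n}\|e_{i,n}\|$. By (2.1), this is an instance of Algorithm 4.5 with $G=\bigcup_{i\in I}N_{S_i}$.

An orbit is *fair* if $\sum_n\omega_{i,n}=+\infty$ for every $i\in I$, and *exact* if $\delta_n\equiv0$. It is *sequential* if each $I_n$ consists of one index, with weight $1$. The exact sequential orbits are those of (1.2). For them, fairness means that every set is used infinitely often.

**5.2. Convergence.**

**THEOREM 5.2.** *Suppose that the sets $(S_i)_{i\in I}$ are locally nonconical. Then the following hold:*

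(i) *Let $f\in\mathcal F$ be such that $S\ne\varnothing$. Then every bounded fair orbit of Algorithm 5.1 with $\delta_n\to0$ converges to a point in $S$.*

(ii) *Let $z\in\bigcap_{i\in I}S_i$, let $Q$ be a box containing $z$, and let $\eta>0$. Then there is $\varepsilon>0$ such that, for every $f\in\mathcal F$, every orbit in $Q$ with $\|x_0-z\|\le\varepsilon$ and $\sup_n\delta_n\le\varepsilon$ satisfies $\sup_n\|x_n-z\|\le\eta$.*

*Proof.* (i) By Example 4.2 and Theorem 4.6, $x_n\to\bar x\in\overline{\operatorname{dom}}\,f$. Fix $i\in I$. Fairness and (4.7) show that a subsequence of the points $y_{i,n}$ converges to $\bar x$. Since $y_{i,n}-e_{i,n}\in S_i$ and $\delta_n\to0$, we obtain $\bar x\in S_i$.

(ii) Apply Proposition 4.4 with $\bar x=z$, in which case $h\equiv0$. ∎

**5.3. When the orbits are bounded.** A closed set $C$ is *asymptotically linear* [3, section 2.3] if the following holds: whenever $(c_n)_{n\in\mathbb N}$ lies in $C$, $\|c_n\|\to+\infty$, $c_n/\|c_n\|\to d$, and $\rho>0$, we have $c_n-\rho d\in C$ for $n$ large. Compact sets and polyhedra have this property. For asymptotically linear sets, the next result removes the boundedness assumption from Theorem 5.2(i). It does not require the sets to intersect.

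**PROPOSITION 5.3.** *Suppose that the sets $(S_i)_{i\in I}$ are asymptotically linear, and let $G=\bigcup_{i\in I}N_{S_i}$. Then there is $\kappa\ge1$ such that, for all $f\in\mathcal F$ and $\delta\ge0$, every $(G,\delta)$-chain satisfies*

$$\sup_j\|y_j\|\le\kappa(1+\delta+\|y_0\|). \tag{5.2}$$

*Proof.* Let $Q=[-1,1]^N$. For each $r\in Q\smallsetminus\{0\}$, there are $E(r)\in\,]0,\|r\|/2]$ and $M(r)>0$ such that

$$M\ge M(r),\quad\|x/M-r\|\le2E(r),\quad g\in Gx\quad\Rightarrow\quad\langle r,g\rangle\ge0. \tag{5.3}$$

Otherwise, for some $i\in I$, there would be $M_n\to+\infty$, $c_n\in S_i$, and $g_n\in N_{S_i}c_n$ with $c_n/M_n\to r$ and $\langle r,g_n\rangle<0$. This is incompatible with $c_n-r\in S_i$.

Put $E(0)=1$, let $R$ be given by Theorem 3.2, and take $\kappa\ge1$ larger than $M(r)$ and $1/E(r)$ for all $r\in R\smallsetminus\{0\}$. Suppose that a finite chain satisfies $M=\max_j\|y_j\|>\kappa(1+\delta+\|y_0\|)$.

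For $r\ne0$, let $j(r)$ be the first index that maximizes $\langle r,\nabla f(y_j)\rangle$. For $r=0$, every index is a maximizer, and we choose $j(0)$ such that $\|y_{j(0)}\|=M$. Then $r\mapsto\nabla f(y_{j(r)})$ is a subgradient map. Let $\psi$ be given by Lemma 2.1 for the box $MQ$. Theorem 3.2, applied to $\psi/M$, yields $r\in R$ such that $\|y_{j(r)}/M-r\|<E(r)$.

Necessarily $r\ne0$. Hence $\|y_{j(r)}\|>ME(r)>\|y_0\|$, so $j(r)\ge1$. Since $\delta<ME(r)$, (5.3) and (4.3) contradict the choice of $j(r)$. ∎

*Remark* 5.4. For metric projections, boundedness without consistency is due to Aharoni, Duchet, and Wajnryb [1] for hyperplanes, to Meshulam [16] for affine subspaces, and to Bauschke and Tung [6] for polyhedra. For half-spaces and $f(x)=\sum_ke^{x_k}$, Proposition 5.3 is a discrete counterpart of the invariance results in [14, 18]. For a single projection onto a subspace and quadratic $f\in\mathcal F$, a bound independent of $f$ appears in [20].

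**5.4. Necessity.** Given a closed convex set $C\subset\mathcal X$, a *$C$-system* is a finite family of nonempty subsets of some space $\mathbb R^M$, each of which is an affine subspace or the preimage of $C$ under an affine map.

**THEOREM 5.5.** *For a nonempty closed convex set $C\subset\mathcal X$, the following are equivalent:*

(i) *$C$ is locally nonconical.*

(ii) *For every $C$-system and every separable Legendre function with $S\ne\varnothing$, every bounded fair orbit of (1.2) converges.*

(iii) *For every $C$-system with nonempty intersection and $f=\|\cdot\|_2^2/2$, every bounded fair sequential orbit of Algorithm 5.1 with $\delta_n\to0$ converges.*

(iv) *Every $C$-system has the stability property of Theorem 5.2(ii).*

*Proof.* By Proposition 2.2 and Theorem 5.2, (i) implies the other statements. Now suppose that (i) fails. Then there are $r$ and $z$ in $C$ and a sequence $(c_n)_{n\ge1}$ in $C$ such that, with $d=z-r$, $\|c_n-r\|\le8^{-n}$ and $c_n+d/2\notin C$. By convexity,

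$$(\forall n\ge1)(\forall s\ge1/2)\quad c_n+sd\notin C. \tag{5.4}$$

*Failure of* (iii). Consider the system $C$, $r+\mathbb Rd$, $\{z\}$. In round $n$, start at $z$ and project alternately onto $C+r-c_n$ and $r+\mathbb Rd$. Both sets contain $r$. Hence the iterates remain within Euclidean distance $\|d\|_2$ of $r$, and they converge to a common point $r+sd$ [8]. By (5.4), $s<1/2$. Stop when both sets have been used and the distance to $z$ exceeds $\|d\|/2$. Then project onto $\{z\}$ and begin round $n+1$. The resulting orbit is bounded, fair, and divergent, while its errors tend to $0$.

*Failure of* (ii) *and* (iv). We shall produce the shifts $c_n-r$ by means of additional variables. Define $L\colon\mathbb R^{2N}\to\mathcal X\colon(e',e'')\mapsto e'-e''$ and

$$a_n=2\cdot8^{-n}(1,\dots,1)+(c_n-r,0)\in\mathbb R^{2N}.$$

Then $r+La_n=c_n$, and the coordinates $a_{n,k}$ lie in $[8^{-n},3\cdot8^{-n}]$. In the space of triples $(s,w,e)\in\mathbb R\times\mathbb R\times\mathbb R^{2N}$, consider the $C$-system

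$$\widetilde C=\{r+sd+Le\in C\},\qquad A=\{s=1,\ w=0\},\qquad H_k=\{w=e_k\}\quad(1\le k\le2N).$$

Its only common point is $\tilde z=(1,0,0)$, and $(0,0,a_n)\in\widetilde C$. By (5.4) and compactness, there is $\varepsilon_n\in\,]0,8^{-n}/2[$ such that

$$|s-1|\le1/2\ \text{ and }\ \|e-a_n\|\le\varepsilon_n\quad\Rightarrow\quad(s,w,e)\notin\widetilde C. \tag{5.5}$$

For fixed $k$, the intervals $W_{n,k}=[a_{n,k}-\varepsilon_n,a_{n,k}+\varepsilon_n]$ are disjoint and decrease to $0$. Let $\theta_k\colon\,]0,+\infty[\,\to\mathbb R$ be continuous, with slope $K_n=8N/\varepsilon_n^2$ on $W_{n,k}$ and slope $1$ elsewhere. Then $\theta_k(0^+)=-\infty$, so $\theta_k$ is the derivative of a Legendre function $\varphi_k$, whose Bregman distance we denote by $D_k$. Put

$$f(s,w,e)=\tfrac12s^2+\tfrac12w^2+\sum_{k=1}^{2N}\varphi_k(e_k).$$

Each set of the system meets $U$, and $S=\{\tilde z\}$.

We have $P_A(s,w,e)=(1,0,e)$. Applied to $(1,0,e)$, the operator $P_AP_{H_k}$ changes only $e_k$, which it replaces by the solution $t\in\,]0,e_k[$ of

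$$\theta_k(e_k)-\theta_k(t)=t. \tag{5.6}$$

Repeating this operation drives $e_k$ to $0$.

Start at $(1,0,(1,\dots,1))$. Round $n$ begins at a point $(1,0,e)$ with $a_{n,k}<e_k\le1$ for all $k$. For each $k$ in turn, apply $P_AP_{H_k}$ until $e_k\le a_{n,k}$ for the first time, and call the final point $(1,0,b)$. By (5.6), $0\le\theta_k(a_{n,k})-\theta_k(b_k)\le1$. Since $K_n\varepsilon_n>1$, it follows that $0\le a_{n,k}-b_k\le1/K_n\le\varepsilon_n/2$. Therefore

$$D\big((0,0,a_n),(1,0,b)\big)\le\tfrac12+N/K_n<1.$$

Next compute $(s,0,e)=P_{\widetilde C}(1,0,b)$. By minimality, $|s-1|<\sqrt2$ and $D_k(e_k,b_k)<1$ for all $k$. Outside $W_{n,k}$, however, $D_k(\cdot,b_k)\ge K_n(\varepsilon_n/2)^2/2\ge1$. Hence $\|e-a_n\|\le\varepsilon_n$, and (5.5) forces $|s-1|>1/2$. End the round by applying $P_A$. The point $(1,0,e)$ so obtained is a valid start for round $n+1$.

This orbit is exact, sequential, fair, and bounded. The final points of the rounds converge to $\tilde z$, while each round contains a point at distance more than $1/2$ from $\tilde z$. Thus (ii) fails. The tails of the same orbit show that (iv) fails. ∎

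In the preceding proof, the Legendre function and the order of the projections were adapted to $C$. For a second-order cone, Burg's entropy and the cyclic order suffice.

**EXAMPLE 5.6.** *Let $\mathcal X=\mathbb R^4$, $f\colon(\xi_k)_{1\le k\le4}\mapsto-\sum_k\ln\xi_k$, and*

$$S_1=\{\xi_2=2\xi_4\},\qquad S_2=\{\xi_1^2\le\xi_2\xi_3,\ \xi_2\ge0,\ \xi_3\ge0\},\qquad S_3=\{\xi_2=\xi_4,\ \xi_3=1\}.$$

*Then $S=\{(0,0,1,0)\}$. For every $x_0\in S_3\cap U$, the cyclic orbit of (1.2) is bounded and has a cluster point outside $S$.*

*Proof.* Suppose that cycle $n$ starts at $(\alpha_n,1/t_n,1,1/t_n)$. By (2.1), $P_{S_1}$ maps this point to $(\alpha_n,4/(3t_n),1,2/(3t_n))$. At a positive boundary point of $S_2$, the normal cone is generated by $(2/\xi_1,-1/\xi_2,-1/\xi_3,0)$. Hence $P_{S_2}$ multiplies the four coordinates by $1-2\mu_n$, $1+\mu_n$, $1+\mu_n$, and $1$, for some $\mu_n\in[0,1/2[$. Finally, $P_{S_3}$ averages $1/\xi_2$ and $1/\xi_4$, and resets $\xi_3$ to $1$. Thus

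$$\alpha_{n+1}=(1-2\mu_n)\alpha_n,\qquad t_{n+1}=\Big(\frac34+\frac3{8(1+\mu_n)}\Big)t_n\ge t_n,\qquad\alpha_{n+1}^2t_n\le3,$$

where the last inequality follows from membership in $S_2$. In particular, the orbit is bounded. If $\mu_n\to0$, then $\alpha_{n+1}/\alpha_n\to1$ and $t_{n+1}/t_n\to9/8$, which contradicts the last inequality. Hence the orbit has a cluster point with $\xi_3>1$. ∎

**5.5. The proximal point algorithm.** Theorem 4.6 is not limited to projections.

**COROLLARY 5.7.** *Let $f\in\mathcal F$, let $C$ be a locally nonconical set that meets $U$, and put $K=C\cap\overline{\operatorname{dom}}\,f$. Let $A\colon\mathcal X\to\mathcal X$ be either continuous and strictly monotone, or the gradient of a real-analytic convex function. Suppose that the problem*

$$\text{find }z\in K\text{ such that }(\forall y\in K)\ \ \langle y-z,Az\rangle\ge0 \tag{5.7}$$

*has a solution. Let $(\gamma_n)_{n\in\mathbb N}$ be positive numbers with $\sum_n\gamma_n=+\infty$. Then every bounded sequence $(x_n)_{n\in\mathbb N}$ in $U$ such that*

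$$(\forall n\in\mathbb N)\quad\nabla f(x_n)-\nabla f(x_{n+1})\in\gamma_nAx_{n+1}+N_Cx_{n+1}$$

*converges to a solution of (5.7).*

*Proof.* Put $Gx=\{Ax\}\cup N_Cx$ for $x\in K$, and $Gx=\varnothing$ otherwise. We check that a solution $z$ is an anchor of $G$. By Example 4.2, only the vectors $Ax$ and the points $r\in K\smallsetminus\{z\}$ need to be considered. We have $\langle r-z,Ar\rangle\ge\langle r-z,Az\rangle\ge0$. If the first number is positive, then (4.1) follows by continuity. Otherwise, $A$ is not strictly monotone, so $A=\nabla g$ with $g$ convex, real-analytic, and constant on $[r,z]$. Then (2.2) gives $\langle r-z,Ax\rangle=0$ for every $x$.

By Theorem 4.6, $x_n\to\bar x\in K$. For $y\in C\cap U$, the three-point identity [5, Prop. 2.3(ii)] yields

$$0\le D(y,x_{n+1})\le D(y,x_n)+\gamma_n\langle y-x_{n+1},Ax_{n+1}\rangle.$$

Since $\sum_n\gamma_n=+\infty$, it follows that $\langle y-\bar x,A\bar x\rangle\ge0$. Finally, $C\cap U$ is dense in $K$ [5, Lemma 3.2]. ∎

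*Remark* 5.8. Separability cannot be omitted from Theorem 4.6 or Corollary 5.7. In [7, section 5.7], a Legendre function on a square is constructed for which the above iteration diverges with $C=\mathbb R^2$ and $A$ constant.

Nonetheless, Theorem 5.2(i) extends to the sequential orbits for $f=F\circ L$, where $F$ is a separable Legendre function on $\mathbb R^M$ and $L$ is an injective affine map whose range meets $\operatorname{int}\operatorname{dom}F$. Indeed, $L$ carries them to sequential orbits for $F$ and the locally nonconical sets $L(S_i)$. This covers the logarithmic barrier of every full-dimensional polytope.

*Remark* 5.9. The proof of Theorem 3.2 is not constructive, and it gives no numerical value for $\varepsilon$ in Theorem 5.2(ii) or for $\kappa$ in (5.2). For sets that are not asymptotically linear, boundedness of the orbit remains a hypothesis. The extrapolated surrogate step of [5, Algorithm 5.1] is not covered by our results.

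## REFERENCES

[1] R. Aharoni, P. Duchet, and B. Wajnryb, *Successive projections on hyperplanes*, J. Math. Anal. Appl., 103 (1984), pp. 134–138.

[2] C. A. Akemann, G. C. Shell, and N. Weaver, *Locally nonconical convexity*, J. Convex Anal., 8 (2001), pp. 87–107.

[3] A. Auslender and M. Teboulle, *Asymptotic Cones and Functions in Optimization and Variational Inequalities*, Springer-Verlag, New York, 2003.

[4] H. H. Bauschke and J. M. Borwein, *Legendre functions and the method of random Bregman projections*, J. Convex Anal., 4 (1997), pp. 27–67.

[5] H. H. Bauschke, J. M. Borwein, and P. L. Combettes, *Bregman monotone optimization algorithms*, SIAM J. Control Optim., 42 (2003), pp. 596–636.

[6] H. H. Bauschke and T. T. Tung, *On a result by Meshulam*, preprint, arXiv:2506.22553, 2025.

[7] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, arXiv:2001.07999, 2020.

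[8] L. M. Bregman, *The method of successive projection for finding a common point of convex sets*, Soviet Math. Dokl., 6 (1965), pp. 688–692.

[9] L. M. Bregman, *The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming*, USSR Comput. Math. Math. Phys., 7 (1967), pp. 200–217.

[10] Y. Censor and G. T. Herman, *Block-iterative algorithms with underrelaxed Bregman projections*, SIAM J. Optim., 13 (2002), pp. 283–297.

[11] Y. Censor and A. Lent, *An iterative row-action method for interval convex programming*, J. Optim. Theory Appl., 34 (1981), pp. 321–353.

[12] H. Chen, J. Fan, and A. M.-C. So, *A unified framework for iterate convergence of Bregman proximal methods*, preprint, arXiv:2608.05536, 2026.

[13] P. L. Combettes, *Quasi-Fejérian analysis of some optimization algorithms*, in Inherently Parallel Algorithms for Feasibility and Optimization, D. Butnariu, Y. Censor, and S. Reich, eds., Elsevier, New York, 2001, pp. 115–152.

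[14] G. Craciun, *Toric differential inclusions and a proof of the global attractor conjecture*, preprint, arXiv:1501.02860, version 3, 2026.

[15] P. Dubey, O. Haimanko, and A. Zapechelnyuk, *Strategic complements and substitutes, and potential games*, Games Econom. Behav., 54 (2006), pp. 77–94.

[16] R. Meshulam, *On products of contractions*, Discrete Math., 154 (1996), pp. 307–310.

[17] Q. V. Nguyen, *Variable quasi-Bregman monotone sequences*, arXiv:1505.04460, 2015.

[18] OpenAI, *Boundedness and persistence of weakly reversible mass-action systems*, preprint, github.com/openai/math, 2026.

[19] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[20] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl., 112 (1989), pp. 189–193.

[21] A. Tarski, *A lattice-theoretical fixpoint theorem and its applications*, Pacific J. Math., 5 (1955), pp. 285–309.
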